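\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1:}\ }

\title{A no-cloning bound on the classical-quantum capacity region\\ of a two-phase bidirectional relaying channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes exchange classical messages through a relay, which they reach over a finite classical-quantum multiple-access channel. The protocol has two phases and the encoders use no entanglement. If the channel outputs commute and the downlink is unlimited, the relay attains the cut-set bound by copying what it receives. We prove a converse which shows the cost of being unable to copy. It holds for every quantum operation at the relay and an unlimited noiseless quantum downlink. No strategy exceeds the sum rate of decode-and-forward by more than $2\log(1+\varepsilon2^{\chi/2})$ bits, where $\chi$ is the Holevo capacity of the uplink and $\varepsilon$ is the largest overlap of the output supports of two different input pairs. For an explicit uplink with $k$ output qubits, $k$ odd, the cut-set bound allows the sum rate $2k$, while the sum capacity lies between $k$ and $k+2.55$. On this uplink an exponential strong converse holds above $k+3.55$, even with unlimited classical feedback from the relay. We also show that a quantum Latin square attains the cut-set bound only if its states commute, and we give uplinks on which a coherent relay beats every measuring relay by a factor approaching $4/3$.
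\end{abstract}

\section{Introduction}

Relays are a basic means of extending the range of a quantum network. The smallest network in which a relay serves traffic in both directions has three nodes. Node~1 and node~2 each hold a message for the other, and there is no direct link between them. They first transmit to the relay over a common uplink, and the relay then transmits to both of them over a downlink.

For classical channels, the broadcast phase of this network was solved in \cite{OSBB}. Boche, Cai and Deppe \cite{BCD} solved it for classical-quantum channels. Together with Winter's theorem on the multiple-access channel \cite{Win}, their result gives the rates of the \emph{decode-and-forward} strategy, in which the relay recovers both messages. They point out that this strategy gives up the coherence of the received signal. This raises the question of what the network can do when the relay is free to act in any way.

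Classically, decoding at the relay can be very wasteful. The relay has to separate two unknown signals, whereas each node already knows one of them. With an unlimited downlink, the relay should simply copy its observation to both nodes. By Shannon's theorem on two-way channels \cite{Sha}, this attains the cut-set bound, which can be twice the sum rate of decode-and-forward. For deterministic uplinks the two-phase cut-set bound is attained with every downlink \cite{OJ}, and for Gaussian channels it is attained within half a bit per node \cite{NCL}. This gain is the reason for physical-layer network coding and compute-and-forward \cite{NG}.

Several achievability results are known in the quantum case. Codes with which the relay decodes a sum were constructed in \cite{HV} and \cite{APP}. The paper \cite{HV} treats the present network, and its upper bound on the computation rate is a single-sender bound of cut-set type. A quantum version of compress-and-forward was asked for in \cite{SWV}, and a measure-forward scheme was given in \cite{Per}. We know of no earlier converse which shows a loss against the cut-set bound when the downlink is unlimited.

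Non-commuting states cannot be broadcast \cite{BCFJS}, but this fact does not by itself limit any rate. The nodes need only the messages and not the state. They may use highly structured codes, and the relay may process the whole block jointly. A converse has to exclude all such schemes.

We prove such a converse for finite classical-quantum uplinks and encoders without entanglement. The downlink is unlimited, noiseless and quantum unless we say otherwise.
\begin{enumerate}
\item No two-phase strategy gains more than $\gamma=2\log(1+\varepsilon2^{\chi/2})$ bits over decode-and-forward (Theorem~\ref{main}). The same holds with any classical-quantum downlink (Corollary~\ref{network}). For pure outputs in dimension $d$ with overlaps $O(d^{-1/2})$, this determines the capacity region within a constant that does not depend on $d$.
\item For every odd $k$ there are two uplinks with the same multiple-access region and the same cut-set region, one with sum capacity $2k$ and the other with sum capacity below $k+2.55$ (Corollary~\ref{gold}). The second behavior is typical: random pure-state uplinks in dimension $d$, with alphabet size between $d$ and a fixed power of $d$, asymptotically attain only half of the cut-set sum rate (Corollary~\ref{random}).
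\item A quantum Latin square attains the cut-set bound if and only if it is classical (Corollary~\ref{latin}). On certain other uplinks a coherent relay attains the cut-set bound and every measuring relay asymptotically loses a quarter of the sum rate. These uplinks also show that $\gamma$ is asymptotically sharp (Corollary~\ref{coherent}).
\item With a slightly larger additive constant, the converse for the explicit uplink is an exponential strong converse and allows unlimited classical feedback (Theorem~\ref{feedback}).
\end{enumerate}

The closest earlier work concerns the splitting of a single quantum state. In orthogonality broadcasting \cite{GAVC}, in monogamy-of-entanglement games \cite{TFKW} and in unclonable encryption \cite{BBC,ARS}, two parties learn the same key and must find the same message. The paper \cite{GAVC} separates quantum from classical splitting in that one-shot task. In our problem, the key of each party is the answer required of the other, as in the game ``guess your neighbor's input'' \cite{GYNI}, and the ensemble is chosen by the code designer. The idea of bounding a sum of winning projectors by means of their pairwise products comes from \cite{TFKW}. The uplink of Corollary~\ref{coherent} uses the familiar cost of measuring before the basis is known \cite{DHLST,BWW}. Our new tools are a weighted monogamy inequality for crossed keys, a Fano inequality that turns it into an entropy bound, and an argument that bounds the weights by that same entropy.

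\section{Basic definitions}

\subsection{A two-phase protocol}

Node $j\in\{1,2\}$ holds a message $m_j\in\{1,\dots,J_j\}$. We write $m=(m_1,m_2)$, denote the set of all pairs by $\cM$, and put $J=J_1J_2$. The random pair $M=(M_1,M_2)$ is uniform on $\cM$. In the multiple-access phase the nodes use the uplink $n$ times. In the broadcast phase the relay processes all $n$ outputs and sends one quantum system to each node. Node~1 then estimates $m_2$, and node~2 estimates $m_1$.

\subsection{Notations and communication scenarios}

All alphabets are finite and all Hilbert spaces are finite-dimensional. The logarithm $\log$ has base $2$. We write $S$ for the entropy of both classical and quantum systems, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. We put $[n]=\{1,\dots,n\}$ and $0^0=1$.

An \emph{uplink} $W$ assigns to each $x=(x_1,x_2)\in\cX=\cX_1\times\cX_2$ a state $W(x)$ of a system $B$ with Hilbert space $H$. We assume $|\cX|\ge2$. Let $\Pi_x$ be the projector onto the support of $W(x)$. We define
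\[
\varepsilon=\max_{x\ne x'}\|\Pi_x\Pi_{x'}\|,\qquad
\chi=\max_{P_X}I(X;B),\qquad
\gamma=2\log\bigl(1+\varepsilon2^{\chi/2}\bigr).
\]
The second maximum is over all distributions on $\cX$, and $\chi\le\log\dim H$. For pure outputs we have $\|\Pi_x\Pi_{x'}\|=|\langle\psi_x|\psi_{x'}\rangle|$.

A distribution of the form $P(q)P(x_1|q)P(x_2|q)$ is called \emph{admissible}. For $g\in[0,\infty]$, let $\cR_g(W)$ be the set of nonnegative pairs $(R_1,R_2)$ which satisfy
\begin{gather}
R_1\le I(X_1;B|X_2Q),\qquad R_2\le I(X_2;B|X_1Q),\label{cut}\\
R_1+R_2\le I(X_1X_2;B|Q)+g\label{sum}
\end{gather}
for some admissible distribution. We call $\cR_\infty(W)$ the \emph{cut-set region}.

A \emph{quantum Latin square} of order $d\ge2$ is a $d\times d$ array of vectors in $\mathbb C^d$ in which every row and every column is an orthonormal basis \cite{MV}. We regard it as an uplink where node~1 selects the row and node~2 the column. The three mutual informations above are then at most $\log d$, with equality for uniform inputs. Hence
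\begin{equation}\label{qls}
\chi=\log d,\qquad \cR_0=\{R_1,R_2\ge0:\ R_1+R_2\le\log d\},\qquad \cR_\infty=[0,\log d]^2 .
\end{equation}

\subsection{Code concepts}

An $(n,J_1,J_2)$ \emph{code} consists of two encoders $f_j:\{1,\dots,J_j\}\to\cX_j^n$, a quantum channel from $B^n$ to two systems $C_1C_2$ of arbitrary size, and the decoders. The decoder of node~1 is, for each $m_1$, a POVM on $C_1$ with outcomes $m_2$. The decoder of node~2 is, for each $m_2$, a POVM on $C_2$ with outcomes $m_1$. We write $x_i(m)\in\cX$ for the $i$-th input pair, so the relay receives
\[
\rho_m=W(x_1(m))\otimes\dots\otimes W(x_n(m)).
\]
The support projector of $\rho_m$ is denoted by $\Pi_m$. The error $e$ is the probability that at least one node decodes incorrectly.

A nonnegative pair $(R_1,R_2)$ is \emph{achievable} if there are codes with $n\to\infty$, $e\to0$ and $\liminf\frac1n\log J_j\ge R_j$. The set of achievable pairs is the capacity region $\cC(W)$, and the largest value of $R_1+R_2$ on it is the \emph{sum capacity}. Shared randomness does not enlarge $\cC(W)$, because its best value can be fixed. Any actual downlink, and any entanglement used only in the broadcast phase, can be made part of the relay's channel.

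The relay is \emph{measuring} if it applies a POVM to $B^n$ and gives the outcome to both nodes. The corresponding region is $\cC_{\rm meas}(W)$. It includes the rates of decode-and-forward and of compute-and-forward.

By the dilation theorems of Stinespring and Naimark, we may enlarge $C_1$ and $C_2$ so that the relay applies an isometry $V$ and the decoders are projective. Let $\Lambda_m$ be the projector for the event that node~1, knowing $m_1$, outputs $m_2$. Let $\Gamma_m$ be the projector for the event that node~2, knowing $m_2$, outputs $m_1$. On the space of $C_1C_2$ we have
\begin{equation}\label{dec}
\Lambda_m\Gamma_{m'}=\Gamma_{m'}\Lambda_m,\qquad
\sum_{m_2}\Lambda_{(m_1,m_2)}=\id,\qquad
\sum_{m_1}\Gamma_{(m_1,m_2)}=\id .
\end{equation}
With the projectors $P_m=\Lambda_m\Gamma_m$, the error is given by
\begin{equation}\label{err}
1-e=\frac1J\sum_m\tr(P_mV\rho_mV^\dagger).
\end{equation}

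\section{The classical-quantum capacity region with an arbitrary relay}

We begin with the known results for the two separate phases.

\begin{lemma}[\cite{Win}]\label{mac}
The relay can decode both messages with vanishing average error exactly at the rate pairs in $\cR_0(W)$.
\end{lemma}

\begin{lemma}[\cite{BCD}]\label{bc}
Consider a classical-quantum downlink with input $X_0$ and outputs $Y_1,Y_2$ at nodes $1,2$. Let $\cR_{\rm BC}$ be the set of nonnegative pairs with $R_1\le I(X_0;Y_2)$ and $R_2\le I(X_0;Y_1)$ for some distribution of $X_0$. If the relay knows both messages and each node knows its own, then every pair in $\cR_{\rm BC}$ can be delivered with vanishing average error.
\end{lemma}

Our main result says that if both nodes can decode, then the relay lacks at most about $\gamma$ bits of information per channel use about the pair of messages.

\begin{theorem}\label{main}
For every uplink $W$, every $(n,J_1,J_2)$ code with error $e$ satisfies
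\begin{equation}\label{equiv}
S(M|B^n)\le n\gamma+2e\log J+10 .
\end{equation}
Consequently,
\[
\cR_0(W)\subseteq\cC(W)\subseteq\cR_\gamma(W).
\]
\end{theorem}

The proof needs two tools. In the first, a subset of $\cM\times\cM$ is called symmetric if it contains $(m',m)$ whenever it contains $(m,m')$.

\begin{lemma}[Monogamy with crossed keys]\label{mono}
Let $\Lambda_m,\Gamma_m$ be projectors satisfying \eqref{dec}, and let $P_m=\Lambda_m\Gamma_m$. Let $\cA\subseteq\cM$, and let $F_m$, $m\in\cA$, be operators on a Hilbert space $G$. Partition $\cA\times\cA$ into symmetric sets $\cE_\alpha$. Put $c_\alpha(m,m')=\|F_m^\dagger F_{m'}\|$ on $\cE_\alpha$ and $c_\alpha=0$ elsewhere, and define
\[
r_\alpha(m)=\sum_{m_1'}\max_{m_2'}c_\alpha(m,m'),\qquad
s_\alpha(m)=\sum_{m_2'}\max_{m_1'}c_\alpha(m,m').
\]
Let $L(m)$ be positive numbers with $L(m)\ge\sum_\alpha\sqrt{r_\alpha(m)s_\alpha(m)}$. Then every linear map $Z$ from $G$ to the space of $C_1C_2$ satisfies
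\begin{equation}\label{bessel}
\sum_{m\in\cA}\frac{\|P_mZF_m\|_2^2}{L(m)}\le\|Z\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider the Hilbert space of families $\xi=(\xi_m)_{m\in\cA}$ of linear maps from $G$ to the space of $C_1C_2$ with $P_m\xi_m=\xi_m$. Its squared norm is $\sum_m\|\xi_m\|_2^2$. Define $A\xi=\sum_m\xi_mF_m^\dagger$. Then $(A^\dagger Z)_m=P_mZF_m$. Moreover $A^\dagger A=\sum_\alpha T_\alpha$, where
\[
\langle\xi,T_\alpha\eta\rangle=\sum_{(m,m')\in\cE_\alpha}\tr\bigl(\xi_m^\dagger\eta_{m'}F_{m'}^\dagger F_m\bigr).
\]
Each $T_\alpha$ is Hermitian because $\cE_\alpha$ is symmetric.

We have $\xi_m=\Gamma_m\xi_m$ and $\eta_{m'}=\Lambda_{m'}\eta_{m'}$. Since the two decoders commute,
\[
\xi_m^\dagger\eta_{m'}=\xi_m^\dagger\Gamma_m\Lambda_{m'}\eta_{m'}=(\Lambda_{m'}\xi_m)^\dagger(\Gamma_m\eta_{m'}).
\]
Therefore
\begin{align*}
|\langle\xi,T_\alpha\eta\rangle|^2
&\le\Bigl(\sum_{m,m'}c_\alpha(m,m')\|\Lambda_{m'}\xi_m\|_2\|\Gamma_m\eta_{m'}\|_2\Bigr)^2\\
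&\le\Bigl(\sum_{m,m'}c_\alpha(m,m')\|\Lambda_{m'}\xi_m\|_2^2\Bigr)
\Bigl(\sum_{m,m'}c_\alpha(m,m')\|\Gamma_m\eta_{m'}\|_2^2\Bigr)\\
&\le\Bigl(\sum_m r_\alpha(m)\|\xi_m\|_2^2\Bigr)\Bigl(\sum_{m'}s_\alpha(m')\|\eta_{m'}\|_2^2\Bigr).
\end{align*}
The last inequality uses \eqref{dec} to sum over $m_2'$ in the first factor and over $m_1$ in the second, and it uses the symmetry of $c_\alpha$.

For $\delta>0$, let $r$ and $s$ be the operators which multiply $\xi_m$ by $r_\alpha(m)+\delta$ and $s_\alpha(m)+\delta$. We have shown $\|r^{-1/2}T_\alpha s^{-1/2}\|\le1$. The operator
\[
(rs)^{-1/4}T_\alpha(rs)^{-1/4}=(r/s)^{1/4}\bigl(r^{-1/2}T_\alpha s^{-1/2}\bigr)(r/s)^{-1/4}
\]
is Hermitian and similar to a contraction, so its eigenvalues are at most $1$. Thus $T_\alpha\le(rs)^{1/2}$. Letting $\delta\to0$ and summing over $\alpha$ gives $A^\dagger A\le L$, where $L$ multiplies $\xi_m$ by $L(m)$. Hence $\|L^{-1/2}A^\dagger\|\le1$, which is \eqref{bessel}.
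\end{proof}

\begin{lemma}[Fano inequality for the relay]\label{fano}
Let $\rho_m$, $m\in\cM$, be any states of a system $B^n$, with support projectors $\Pi_m$. Let $V$ be an isometry, let $P_m$ be any projectors on its target space, and define $e$ by \eqref{err}. Suppose that $L(m)\ge1$ and
\begin{equation}\label{hyp}
\sum_{m}\frac{\|P_mZ\Pi_m\|_2^2}{L(m)}\le\|Z\|_2^2\qquad\text{for all }Z.
\end{equation}
Then, for uniform $M$,
\[
S(M|B^n)\le\E\log L(M)+e\log J+5 .
\]
\end{lemma}

\begin{proof}
List the nonzero eigenvalues $p_z$ and the corresponding orthonormal eigenvectors $\psi_z$ of each operator $\rho_m/J$. The index $z$ includes $m$, and we write $L_z=L(m)$ and $P_z=P_m$. Let $\rho=\frac1J\sum_m\rho_m=\sum_j\lambda_j|\phi_j\rangle\langle\phi_j|$ be a spectral decomposition with $\lambda_j>0$. Give $(z,j)$ the probability $p_z|\langle\phi_j|\psi_z\rangle|^2$, and define the random variable $T=\lambda_j/(p_zL_z)$. The marginals of this distribution are $(p_z)$ and $(\lambda_j)$. Hence
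\begin{equation}\label{logT}
\E\log T=S(MB^n)-S(B^n)-\E\log L(M).
\end{equation}

Fix $\theta\ge1$ and put $D_z=\rho(\rho+\theta p_zL_z)^{-1}$, so that $0\le D_z\le\id$. We consider
\[
q(\theta)=\E\frac{T}{T+\theta}=\sum_zp_z\langle\psi_z,D_z\psi_z\rangle
\]
and split it as
\[
q(\theta)=\sum_zp_z\langle V\psi_z,P_zVD_z\psi_z\rangle+\sum_zp_z\langle(\id-P_z)V\psi_z,VD_z\psi_z\rangle .
\]
By the Cauchy--Schwarz inequality and $D_z^2\le D_z$, the second sum has modulus at most $\sqrt{e\,q(\theta)}\le(e+q(\theta))/2$.

For the first sum, put $Z_t=V\rho\exp(-t\rho)$. Then $VD_z=\int_0^\infty\exp(-t\theta p_zL_z)Z_t\,dt$. So the modulus of the first sum is at most
\begin{multline*}
\int_0^\infty\sum_zp_z\exp(-t\theta p_zL_z)\|P_zZ_t\psi_z\|\,dt\\
\le\Bigl(\int_0^\infty\sum_zp_z^2L_z\exp(-2t\theta p_zL_z)\,dt\Bigr)^{1/2}
\Bigl(\int_0^\infty\sum_m\frac{\|P_mZ_t\Pi_m\|_2^2}{L(m)}\,dt\Bigr)^{1/2}.
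\end{multline*}
On the right, the first integral equals $1/(2\theta)$. By \eqref{hyp}, the second is at most $\int_0^\infty\tr[\rho^2\exp(-2t\rho)]\,dt=1/2$. The first sum is therefore at most $1/(2\sqrt\theta)$ in modulus, and we obtain
\[
q(\theta)\le\theta^{-1/2}+e .
\]
Since $L\ge1$, we also have $\E T\le\sum_m\tr(\Pi_m\rho)\le J$, and so $q(\theta)\le J/\theta$. It follows that
\[
\E\ln T\le\E\ln(1+T)=\int_1^\infty q(\theta)\frac{d\theta}\theta
\le\int_1^J(\theta^{-1/2}+e)\frac{d\theta}\theta+\int_J^\infty\frac{J\,d\theta}{\theta^2}\le3+e\ln J .
\]
The claim follows from \eqref{logT} and $3/\ln2<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The inclusion $\cR_0(W)\subseteq\cC(W)$ follows from Lemma~\ref{mac}. For the converse, fix a code.

\step{Definition of the weights}
For $K\subseteq[n]$, let $N_{j,K}(m_j)$ be the number of messages of node $j$ whose codewords agree with $f_j(m_j)$ outside $K$. The nodes encode separately, so
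\[
N_K(m)=N_{1,K}(m_1)\,N_{2,K}(m_2)
\]
is the number of pairs $m'$ with $x_i(m')=x_i(m)$ for all $i\notin K$.

We apply Lemma~\ref{mono} with $\cA=\cM$ and $F_m=\Pi_m$. Let $\cE_K$ consist of those $(m,m')$ for which $\{i:x_i(m)\ne x_i(m')\}=K$. On $\cE_K$ we have $\|\Pi_m\Pi_{m'}\|\le\varepsilon^{|K|}$. Thus $r_K(m)\le\varepsilon^{|K|}N_{1,K}(m_1)$ and $s_K(m)\le\varepsilon^{|K|}N_{2,K}(m_2)$, and we may take
\[
L(m)=\sum_{K\subseteq[n]}\varepsilon^{|K|}\sqrt{N_K(m)} .
\]
The term $K=\emptyset$ shows that $L(m)\ge1$. With $\Delta=S(M|B^n)$, Lemma~\ref{fano} gives
\begin{equation}\label{a}
\Delta\le\E\log L(M)+e\log J+5 .
\end{equation}

\step{Analysis of the weights}
We now bound $\E\log L(M)$ in terms of $\Delta/2$. Make $K$ random: given $M=m$, draw it with probability $\varepsilon^{|K|}\sqrt{N_K(m)}/L(m)$, independently of $B^n$. Taking logarithms and expectations, we get
\begin{equation}\label{b}
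\E\log L(M)=\E\log\varepsilon^{|K|}+\tfrac12\E\log N_K(M)+S(K|M).
\end{equation}
Let $U=(K,(x_i(M))_{i\notin K})$. For a fixed set $K$, the number $N_K(m)/J$ depends only on $(x_i(m))_{i\notin K}$, and it defines a probability distribution on these strings. Gibbs' inequality therefore gives $S(U|K)\le\log J-\E\log N_K(M)$. Since $S(M|U)=S(M|K)-S(U|K)$, we obtain
\begin{equation}\label{c}
\E\log N_K(M)\le S(M|U)+I(M;K).
\end{equation}
Given $U$, the inputs outside $K$ are fixed. Each $\rho_m$ is a product state, so subadditivity of the entropy gives $I(M;B^n|U)\le\chi\,\E|K|$. Hence
\begin{equation}\label{d}
S(M|U)=S(M|UB^n)+I(M;B^n|U)\le\Delta+\chi\,\E|K| .
\end{equation}
Put $w=\varepsilon2^{\chi/2}$. We combine \eqref{b}, \eqref{c} and \eqref{d} with $S(K|M)+\frac12I(M;K)\le S(K)$, and use Gibbs' inequality once more:
\[
\E\log L(M)\le\frac\Delta2+\E\log w^{|K|}+S(K)
\le\frac\Delta2+\log\sum_{K\subseteq[n]}w^{|K|}=\frac\Delta2+\frac{n\gamma}2 .
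\]
Inserting this into \eqref{a} proves \eqref{equiv}.

\step{The single-letter region}
Let $Q$ be uniform on $[n]$ and independent of $M$, and put $(X_1,X_2)=x_Q(M)$. This distribution is admissible. Fano's inequality, data processing and subadditivity give
\begin{equation}\label{s1}
(1-e)\log J_1-1\le I(M_1;B^n|M_2)\le nI(X_1;B|X_2Q),
\end{equation}
and likewise with the nodes exchanged. Subadditivity also gives
\begin{equation}\label{s2}
\log J=I(M;B^n)+\Delta\le nI(X_1X_2;B|Q)+\Delta .
\end{equation}
The triple of single-letter informations ranges over the convex hull of a continuous image of the set of product distributions. This hull is compact. Along a sequence of codes with $e\to0$, we may therefore pass to a limit which is attained by an admissible distribution. Now \eqref{equiv}, \eqref{s1} and \eqref{s2} give \eqref{cut} and \eqref{sum} with $g=\gamma$.
\end{proof}

For the network of \cite{BCD}, we can now remove the assumption that the relay decodes.

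\begin{corollary}\label{network}
Let the relay be arbitrary, and let $n$ uses of $W$ be followed by $n$ uses of a classical-quantum downlink. The capacity region of this network contains $\cR_0(W)\cap\cR_{\rm BC}$ and is contained in $\cR_\gamma(W)\cap\cR_{\rm BC}$. In particular, every achievable pair becomes achievable by decode-and-forward after its two rates are lowered by at most $\gamma$ in total.
\end{corollary}

\begin{proof}
The inner bound follows from Lemmas~\ref{mac} and~\ref{bc}. The bound $\cR_\gamma(W)$ follows from Theorem~\ref{main}. Let $X_0^n$ be the downlink input, and let $X_0$ have its average letter distribution. Then
\[
I(M_1;Y_2^n|M_2)\le I(X_0^n;Y_2^n)\le nI(X_0;Y_2),
\]
and likewise for the other node with the same $X_0$. Fano's inequality gives the bound $\cR_{\rm BC}$. For the last statement, scale the pair down until \eqref{sum} holds with $g=0$. This preserves all the other constraints.
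\end{proof}

\section{The loss against the cut-set bound}

Let $k$ be odd, let $\mathbb F$ be the field with $2^k$ elements, and let $\Tr:\mathbb F\to\mathbb F_2$ be its trace. For $\nu\in\{1,3\}$, let $W^{(\nu)}$ be the uplink with inputs $a,b\in\mathbb F$ and pure outputs
\[
|\psi^{(\nu)}_{a,b}\rangle=2^{-k/2}\sum_{t\in\mathbb F}(-1)^{\Tr(at^\nu+bt)}|t\rangle .
\]
Each node thus imprints a pattern of signs on a uniform superposition. For $\nu=3$ these patterns are Gold's sequences \cite{Gold}.

\begin{corollary}\label{gold}
Both uplinks have the multiple-access region $\{R_1,R_2\ge0:R_1+R_2\le k\}$ and the cut-set region $[0,k]^2$. We have $\cC(W^{(1)})=[0,k]^2$. The region $\cC(W^{(3)})$ contains the multiple-access region, and all its points satisfy
\[
R_1+R_2\le k+2\log(1+\sqrt2)<k+2.55 .
\]
\end{corollary}

\begin{proof}
Since $k$ is odd, $3$ does not divide $2^k-1$, and $t\mapsto t^3$ is a permutation of $\mathbb F$. Both uplinks are therefore quantum Latin squares, and \eqref{qls} applies. For $W^{(1)}$ the relay measures $a+b$ without error and announces it.

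For $W^{(3)}$ we recall the standard correlation bound. Every inner product of two outputs with different inputs has the form $2^{-k}\Sigma$, where $\Sigma=\sum_t(-1)^{\Tr(at^3+bt)}$ and $(a,b)\ne(0,0)$. If $a=0$, then $\Sigma=0$. If $a\neq0$, we use $\Tr(atu^2)=\Tr(a^2t^2u^4)$ to write
\[
\Sigma^2=\sum_u(-1)^{\Tr(au^3+bu)}\sum_t(-1)^{\Tr(t^2(au+a^2u^4))}.
\]
The inner sum vanishes unless $u=0$ or $au^3=1$. There are exactly two such $u$, so $\Sigma^2\le2^{k+1}$. Hence $\varepsilon2^{\chi/2}\le\sqrt2$, and Theorem~\ref{main} applies.
\end{proof}

The loss does not depend on this algebraic structure.

\begin{corollary}\label{random}
Let $|\cX_1|=|\cX_2|=a\ge d\ge2$, and draw the $a^2$ outputs independently from the Haar measure on pure states of $\mathbb C^d$. Put $\delta=2\log(1+\sqrt{10\ln a})$. With probability at least $1-1/a$, the sum capacity differs from $\log d$ by at most $\delta$, while the largest sum rate in the cut-set region is at least $2\log d-2\delta$.
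\end{corollary}

\begin{proof}
Two independent Haar vectors have squared overlap above $t$ with probability at most $\exp(-t(d-1))$. A union bound over fewer than $a^4$ pairs shows that $\varepsilon^2\le10(\ln a)/d$ with probability at least $1-1/a$. In this event $\gamma\le\delta$, and Theorem~\ref{main} gives the upper bound. The average state of each row and each column has purity at most $1/a+\varepsilon^2\le(1+10\ln a)/d$. Its entropy is thus at least $\log d-\delta$. For uniform inputs, both informations in \eqref{cut} are at least $\log d-\delta$, and so is $I(X_1X_2;B)$. This gives both lower bounds.
\end{proof}

\section{The capacity regions of coherent and measuring relays}

The same tools give a second bound, which depends on all the overlaps and not only on the largest. For $x\in\cX$ define
\[
r(x)=\sum_{x_1'}\max_{x_2'}\|\Pi_x\Pi_{x'}\|,\qquad
s(x)=\sum_{x_2'}\max_{x_1'}\|\Pi_x\Pi_{x'}\| .
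\]
Both numbers are at least $1$.

\begin{theorem}\label{rows}
For every pair in $\cC(W)$ there is an admissible distribution such that \eqref{cut} holds and
\begin{equation}\label{rs}
R_1+R_2\le I(X_1X_2;B|Q)+\tfrac12\E\log\bigl(r(X)s(X)\bigr),
\end{equation}
where $X=(X_1,X_2)$. For pairs in $\cC_{\rm meas}(W)$, the same statement holds with $\E\log r(X)$ as the last term.
\end{theorem}

\begin{proof}
Take a code with $e<1/2$.

\step{Reduction to injective encoders}
If $f_1(m_1)=f_1(m_1')$ with $m_1\ne m_1'$, then the output of node~2 has the same distribution under both messages. So at most one of them has conditional error below $1/2$. The same holds for $f_2$. We keep at each node only the messages with conditional error below $1/2$. By Markov's inequality, this keeps a fraction at least $1-2e$ of each message set, and the new error is at most $e/(1-2e)^2$. We may therefore assume that both encoders are injective. Then
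\begin{equation}\label{prod}
\sum_{m_1'}\max_{m_2'}\|\Pi_m\Pi_{m'}\|\le\prod_{i=1}^nr(x_i(m)),
\end{equation}
as one sees by extending the sum to $\cX_1^n$ and the maximum to $\cX_2^n$. The analogous inequality holds for $s$.

\step{Arbitrary relays}
Lemma~\ref{mono} with the trivial partition gives \eqref{hyp} for $L(m)=\prod_i\sqrt{r(x_i(m))s(x_i(m))}$.

\step{Measuring relays}
Let $\{E_y\}$ be the relay's POVM. We include the decoders' randomness in $y$, so that they are deterministic. Let $\cA_y$ be the set of pairs $m$ for which both nodes answer correctly on $y$. This set contains at most one pair for each $m_1$. Put $L(m)=\prod_ir(x_i(m))$. For vectors $v_m$ in the range of $\Pi_m$, inequality \eqref{prod} gives
\[
\Bigl\|\sum_{m\in\cA_y}v_m\Bigr\|^2
\le\sum_{m,m'\in\cA_y}\|\Pi_m\Pi_{m'}\|\frac{\|v_m\|^2+\|v_{m'}\|^2}2
\le\sum_{m\in\cA_y}L(m)\|v_m\|^2 .
\]
Taking adjoints as at the end of Lemma~\ref{mono}, we get $\sum_{m\in\cA_y}\Pi_m/L(m)\le\id$. Define
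\[
V=\sum_y|y\rangle\otimes E_y^{1/2},\qquad P_m=\sum_{y:\,m\in\cA_y}|y\rangle\langle y|\otimes\id .
\]
Then \eqref{err} holds. For $Z=\sum_y|y\rangle\otimes Z_y$, the left side of \eqref{hyp} equals $\sum_y\sum_{m\in\cA_y}\|Z_y\Pi_m\|_2^2/L(m)$, which is at most $\|Z\|_2^2$.

\step{The single-letter region}
In either case Lemma~\ref{fano} bounds $\Delta$ by $n$ times the asserted expectation plus $e\log J+5$. We conclude with \eqref{s1}, \eqref{s2} and the compactness argument, with this expectation as a fourth coordinate.
\end{proof}

\begin{corollary}\label{latin}
A quantum Latin square $W$ satisfies $\cC(W)=\cR_\infty(W)$ if and only if its output states commute.
\end{corollary}

\begin{proof}
If the states commute, the relay measures in their common eigenbasis and announces the outcome. Each node then finds the other's input without error.

Conversely, suppose that $(\log d,\log d)$ is achievable, and take the distribution from Theorem~\ref{rows}. By \eqref{cut}, both inputs are uniform given $Q$, so $X$ is uniform. Now \eqref{rs} requires $\E\log(r(X)s(X))\ge2\log d$. Since $r,s\le d$, we have $r(x)=d$ for every $x$. Thus every state occurs in every row. All states then belong to one orthonormal basis.
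\end{proof}

We next show that measuring at the relay can be a real loss. Let $p$ be an odd prime and $2\le\ell\le p$. Node~1 sends $u\in\{0,\dots,\ell-1\}$, and node~2 sends $(v,b)\in\{0,\dots,\ell-1\}\times\mathbb F_p$. The uplink $W_{\ell,p}$ has the pure output
\[
|u+v\bmod\ell\rangle\otimes|\varphi_{u,b}\rangle,\qquad
|\varphi_{u,b}\rangle=p^{-1/2}\sum_{t\in\mathbb F_p}\exp\Bigl(\frac{2\pi\mathrm i(ut^2+bt)}p\Bigr)|t\rangle .
\]
For each $u$ the vectors $\varphi_{u,b}$ form an orthonormal basis. By the quadratic Gauss sum, $|\langle\varphi_{u,b}|\varphi_{u',b'}\rangle|=p^{-1/2}$ for $u\ne u'$. These are the standard mutually unbiased bases.

\begin{corollary}\label{coherent}
We have $\cC(W_{\ell,p})=[0,\log\ell]\times[0,\log(\ell p)]$. The largest sum rate of decode-and-forward is $\log(\ell p)$, and every pair in $\cC_{\rm meas}(W_{\ell,p})$ satisfies
\[
R_1+R_2\le\log(\ell p)+\log\Bigl(1+\frac{\ell-1}{\sqrt p}\Bigr).
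\]
For $\ell=\lceil\sqrt p\,\rceil$ and $p\to\infty$, the ratio of the sum capacities of arbitrary and measuring relays tends to $4/3$. Furthermore, $\gamma$ exceeds the true gain over decode-and-forward by only $2\log(1+\ell^{-1/2})$.
\end{corollary}

\begin{proof}
The relay announces $u+v\bmod\ell$ and passes the second register unmeasured to node~1. Node~2 finds $u$. Node~1 finds $v$, and it finds $b$ by measuring in the basis $u$. This attains the limits set by the alphabet sizes.

The output dimension is $\ell p$, and for fixed $u$ the outputs form an orthonormal basis. Hence $\chi$ and the largest sum rate in $\cR_0$ both equal $\log(\ell p)$. We have $r(x)=1+(\ell-1)/\sqrt p$ for all $x$, so Theorem~\ref{rows} gives the bound for measuring relays. For $\ell=\lceil\sqrt p\,\rceil$, their sum capacity lies between $\log(\ell p)$ and $\log(\ell p)+1$, to be compared with $\log(\ell^2p)$. Finally, $\varepsilon=p^{-1/2}$ gives $\gamma=2\log(1+\sqrt\ell)$, while the true gain is $\log\ell$.
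\end{proof}

\section{A strong converse with classical feedback}

We finally relax the separation into two phases. In a \emph{feedback code}, the relay applies a quantum instrument to its memory and the newest output after each channel use. It announces the outcome $y_i$, from an arbitrarily large finite set, to both nodes. The $i$-th input of node $j$ is a function of $m_j$ and $y_1,\dots,y_{i-1}$. After the last use, the relay distributes quantum systems as before. Its operation and the decoders may depend on $y=(y_1,\dots,y_n)$.

\begin{theorem}\label{feedback}
Let $W$ be an uplink and $\sigma$ an invertible state on $H$. Put
\[
D=\max_x\|W(x)^{1/2}\sigma^{-1}W(x)^{1/2}\|,\qquad
\kappa=\max_{x\ne x'}\|W(x)^{1/2}\sigma^{-1}W(x')^{1/2}\| .
\]
Every $(n,J_1,J_2)$ feedback code satisfies
\[
1-e\le\frac{(\kappa+2\sqrt D)^n}{\sqrt{J_1J_2}} .
\]
For pure outputs in dimension $d$, the success probability therefore decays exponentially at all sum rates above $\log d+2\log(2+\varepsilon\sqrt d)$. For $W^{(3)}$ this threshold is below $k+3.55$.
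\end{theorem}

\begin{proof}
We let the relay keep all environments, so each outcome of each instrument has a single Kraus operator. Let $V_y$ be the product of these operators along $y$, followed by the final isometry. It maps $H^{\otimes n}$ to the space of $C_1C_2$. For fixed $y$ the encoders are ordinary encoders, with output states $\rho_{m,y}$, and the decoders give projectors $P_{m,y}$. We have
\begin{equation}\label{f1}
J(1-e)=\sum_y\sum_m\|P_{m,y}V_y\rho_{m,y}^{1/2}\|_2^2 .
\end{equation}
For $K\subseteq[n]$, obtain $\tau_{K,m,y}$ from $\rho_{m,y}$ by replacing the factors in $K$ by $\sigma$. Its $i$-th factor depends on $y$ only through $y_1,\dots,y_{i-1}$. Summing successively over $y_n,\dots,y_1$ therefore gives
\begin{equation}\label{f2}
\sum_y\tr(V_y\tau_{K,m,y}V_y^\dagger)=1\qquad\text{for every fixed }K\text{ and }m .
\end{equation}

\step{Definition of the groups}
Fix $y$, and define $x_i(m)$ and $N_K(m)$ as in the proof of Theorem~\ref{main}. For each $m$, choose a set $K(m)$ which maximizes $N_K(m)D^{-|K|}$. Put two pairs in the same group if they have the same set $K=K(m)$ and the same inputs outside $K$.

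Fix a group $\cA$ with its set $K$. Let $\Phi\supseteq\cA$ be the set of all pairs having these inputs outside $K$. Then $N_K(m)=|\Phi|$ on $\Phi$, and $\tau=\tau_{K,m,y}$ is the same for all $m\in\Phi$. The maximality of $K$ and the identity $N_{[n]}=J$ give
\begin{equation}\label{f3}
N_{K'}(m)\le|\Phi|D^{|K'|-|K|}\quad(m\in\cA,\ K'\subseteq K),\qquad |\Phi|\ge JD^{|K|-n}.
\end{equation}

\step{Analysis of one group}
Let $F_m$ act as the identity outside $K$ and as $\sigma^{-1/2}W(x_i(m))^{1/2}$ at each $i\in K$. Let $Z=V_y\tau^{1/2}$. Then $ZF_m=V_y\rho_{m,y}^{1/2}$ for $m\in\cA$. Partition $\cA\times\cA$ by the set $K'\subseteq K$ on which the inputs differ. On this part, $\|F_m^\dagger F_{m'}\|\le\kappa^{|K'|}D^{|K|-|K'|}$. By \eqref{f3},
\[
\sum_{K'\subseteq K}\sqrt{r_{K'}(m)s_{K'}(m)}
\le\sum_{K'\subseteq K}\kappa^{|K'|}D^{|K|-|K'|}\sqrt{N_{K'}(m)}
\le\sqrt{|\Phi|}\,(\kappa+\sqrt D)^{|K|}.
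\]
Lemma~\ref{mono} and the second part of \eqref{f3} now give
\begin{align*}
\sum_{m\in\cA}\|P_{m,y}V_y\rho_{m,y}^{1/2}\|_2^2
&\le\sqrt{|\Phi|}\,(\kappa+\sqrt D)^{|K|}\tr(V_y\tau V_y^\dagger)\\
&\le\frac{D^{(n-|K|)/2}(\kappa+\sqrt D)^{|K|}}{\sqrt J}\sum_{m\in\Phi}\tr(V_y\tau_{K,m,y}V_y^\dagger).
\end{align*}

\step{Summation}
For fixed $y$ and $K$, the sets $\Phi$ of different groups are disjoint. We sum over all groups and all $y$, and use \eqref{f1} and \eqref{f2}:
\[
J(1-e)\le\sqrt J\sum_{K\subseteq[n]}D^{(n-|K|)/2}(\kappa+\sqrt D)^{|K|}=\sqrt J\,(\kappa+2\sqrt D)^n .
\]
For pure outputs, the choice $\sigma=\id/d$ gives $D=d$ and $\kappa=\varepsilon d$. For $W^{(3)}$ we have $\varepsilon\sqrt d\le\sqrt2$, and $2\log(2+\sqrt2)<3.55$.
\end{proof}

\begin{remark}
The loss persists under noise, although $\varepsilon=1$ for outputs of full rank. Consider the uplink $(1-\eta)W^{(3)}+\eta\,\id/2^k$ with $0\le\eta\le1$. Conditioned on the set $K$ of positions that are not replaced by noise, a code for it is a code of length $|K|$ for $W^{(3)}$, with some error $e_K$. By \eqref{equiv}, we have $(1-2e_K)\log J\le|K|(k+2.55)+10$. Averaging over $K$ bounds the sum capacity by $(1-\eta)(k+2.55)$. For uniform inputs, the three informations in \eqref{cut} and \eqref{sum} are at least $(1-\eta)k-1$. So decode-and-forward is within $3.55$ bits of the sum capacity, while the cut-set bound allows at least $2(1-\eta)k-2$.
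\end{remark}

\begin{remark}
All our converses hold also for maximal errors. The rates in Corollaries~\ref{gold}, \ref{latin} and~\ref{coherent} are achieved with zero error, the multiple-access region of Corollary~\ref{gold} by time sharing. These three corollaries therefore hold under either criterion.
\end{remark}

\begin{remark}
If the relay can decode the sum of two messages of rate $R$, as in \cite{HV}, then $(R,R)\in\cC(W)$. For $W^{(3)}$ every computation rate is thus below $k/2+1.28$, although each sender alone can transmit at rate $k$.
\end{remark}

\begin{remark}
We have determined $\cC(W^{(3)})$ only up to a constant. For uplinks with large overlaps, $\gamma$ can be so large that Theorem~\ref{main} adds nothing to the cut-set bound. Our proofs do not cover encoders that use entanglement, or quantum feedback during the multiple-access phase. Whether these resources can recover the lost factor of two is open.
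\end{remark}

\end{document}
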